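# Variance-Corrected Learning Model Predictive Control for Smooth Systems with Stabilizable Linearization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Output-lifted Learning Model Predictive Control (LMPC) builds a convex terminal set and cost from stored trajectories. It needs a flat system, a monotone flat map, box constraints and a convex cost. We replace these four requirements by curvature and tracking bounds. The bounds hold for the original class. They also hold for every smooth problem with a stabilizable linearization, a convex input set, an interior equilibrium and a cost bounded below by a positive definite quadratic. Our terminal set and cost charge each combination of trajectories for its variance, and they are convex at every time step. They give recursive feasibility, convergence and non-increasing iteration cost. For the smooth class we also prove a global result, provided that the learner may search over and choose initial states. With any horizon, $O(\varepsilon^{-n/2})$ safe runs bring the certified cost within $\varepsilon$ of the global optimum on a prescribed sublevel set. Here $n$ is the state dimension, and state constraints, if present, are tightened in the benchmark by an arbitrary fixed margin. The exponent is optimal for this terminal cost.

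## I. Introduction

Constrained optimal control over an infinite horizon can rarely be solved exactly for a nonlinear system. Model Predictive Control (MPC) truncates the horizon and accounts for the remainder with a terminal set and a terminal cost. Safety and performance then depend on how these two components are designed.

When a task is repeated, they can be learned. The LMPC of Rosolia and Borrelli [2] uses the visited states and their recorded costs-to-go. It applies to general nonlinear systems, but its terminal set is discrete. For linear systems one may pass to the convex hull [3]. Nair, Rosolia and Borrelli [1] extended this convexification to flat systems with a monotone flat map, box constraints and a convex cost. Nair and Borrelli [4] then allowed disturbances and replaced monotonicity by quasiconvex and quasiconcave bounding functions, keeping flatness and box constraints. The convexification in [5] assumes that the dynamics are compatible with convex combinations of stored states.

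Less is known about optimality. For linear systems, a fixed point of LMPC is optimal under a constraint qualification [6]. For nonlinear systems, [1], [2], [4] show that the cost does not increase, and [7] counters poor local solutions by learning several modes separately. A related approach stores optimal trajectories computed offline and certifies a lookup policy by a Lipschitz bound [8]; see also [9]. The covering radius in [8] is proportional to the tolerance $\varepsilon$, which leads to order $\varepsilon^{-n}$ samples.

This article makes three contributions.

1. We prove the three guarantees of [1] under curvature and tracking bounds (Theorems 1–3). These bounds cover the class of [1], where our terminal set and cost reduce to theirs. They also cover the smooth problems of Assumption 1, which need not be flat and may have obstacles and nonconvex costs. In exchange, the convex terminal set moves with time.
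2. Under Assumption 1, with initial states chosen by a global search, $O(\varepsilon^{-n/2})$ safe runs give global $\varepsilon$-optimality on a sublevel set (Theorem 4). The benchmark keeps a fixed margin from the state constraints. No initial demonstration is needed, and horizon one suffices.
3. This terminal cost needs $\Omega(\varepsilon^{-n/2})$ trajectories of bounded cost, even on a linear-quadratic problem. On that problem, ordinary convex-hull LMPC needs as many to reach closed-loop accuracy $\varepsilon$ (Theorem 5).

Several tools are borrowed. Absorbing approximation errors in a tube is standard [10], as are linearizing a concave term at the previous solution [11] and accepting any solution that is no worse than the shifted one [12]. Chosen initial states are used in [6] to enlarge the region of attraction. The exponent $n/2$ is classical in convex approximation [13] and in max-plus approximation of value functions [14]. Our counting argument uses Minty's change of variables [15].

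Sections II and III state the problem and recall the earlier design. Section IV constructs the controller and Section V analyses it. Section VI gives two examples.

## II. Problem Formulation

Consider the system
$$x_{t+1}=f(z_t),\qquad z_t=(x_t,u_t)\in\mathbb R^n\times\mathbb R^m,\qquad f(0)=0. \tag{1}$$
All norms are Euclidean. A pair $z$ is *admissible* if $z\in\mathcal Z$ and $g(z)\le0$, where $\mathcal Z$ is convex and $g$ is real valued. The pair $z=0$ is admissible. A trajectory is *feasible* if all its pairs are admissible.

The stage cost $c:\mathcal Z\to[0,\infty)$ vanishes at $0$ and is bounded away from zero on $\{|x|\ge\rho\}$ for every $\rho>0$. For $\sigma\ge0$ define
$$J^*_\sigma(x)=\inf\Big\{\sum_{t\ge0}c(z_t):\ x_0=x,\ x_{t+1}=f(z_t),\ z_t\in\mathcal Z,\ g(z_t)\le-\sigma\Big\}. \tag{2}$$
The optimal cost is $J^*=J^*_0$. Our main class of problems is the following.

**Assumption 1.**

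- (A) $\mathcal Z=\mathbb R^n\times\mathcal U$, where $\mathcal U$ is closed and convex with $0$ in its interior. Moreover $g=\max_i g_i$ for finitely many functions $g_i$, and $g(0)<0$.
- (B) The functions $f,c,g_i$ have locally Lipschitz derivatives on $\mathbb R^{n+m}$, and $c(z)\ge\alpha|z|^2$ for some $\alpha>0$.
- (C) The pair $(f_x(0),f_u(0))$ is stabilizable.

Under (C) we choose a gain $K_0$ and linear state coordinates in which $\|f_x(0)+f_u(0)K_0\|<1$. A problem with input constraints only is obtained by taking $g\equiv-1$.

## III. Preliminaries

### A. Learning Model Predictive Control

Fix a ceiling $B\in(0,\infty]$. The *data* are finitely many feasible trajectories, each of finite cost at most $B$, and they always include the zero trajectory. As in [1], trajectories have infinite length.

The index $a=(i,t)$ refers to time $t$ of trajectory $i$. Its pair is $z_a=(x_a,u_a)$, and $a+k$ means $(i,t+k)$. The cost-to-go and the margin of $a$ are
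$$\mathcal C_a=\sum_{k\ge0}c(z_{a+k}),\qquad \mathcal M_a=\inf_{k\ge0}\big(-g(z_{a+k})\big)\ge0. \tag{3}$$

A *weight* $\lambda$ is a finitely supported probability vector on the indices, and $\mathbf 1_a$ is the unit mass at $a$. We write $z(\lambda)=\sum_a\lambda_az_a$, and define $x(\lambda),u(\lambda),\mathcal C(\lambda),\mathcal M(\lambda)$ in the same way. The shift $S$ moves the mass at each index $a$ to $a+1$.

### B. Output-Lifted LMPC

For the flat systems of [1], sequences of outputs $y_t$ parametrize the trajectories, and a map $\mathcal F$ recovers the physical state and input from $(y_t,\dots,y_{t+R})$. Measure the outputs from their equilibrium value, and take $(y_t,\dots,y_{t+R-1})$ as the state and $y_{t+R}$ as the input. Then $f$ is a linear shift.

If every component of $\mathcal F$ is monotone along lines, the preimage $\mathcal Z$ of a box under $\mathcal F$ is convex [1, Proposition 1]. The cost in [1] is convex and positive definite in this state. The terminal set of [1] is the convex hull of the stored states, and the terminal cost is
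$$x\mapsto\inf\{\mathcal C(\lambda):x(\lambda)=x\}. \tag{4}$$

## IV. Variance-Corrected LMPC

The design of [1] works because an average of stored trajectories is again a feasible trajectory. In general this fails, by an amount that is controlled by the variance of the averaged trajectories.

### A. Curvature and Tracking Properties

**Assumption 2.** There is a convex set $\mathcal D$ with $\{z\in\mathcal Z:c(z)\le B\}\subseteq\mathcal D\subseteq\mathcal Z$, and there are constants $L_f,L_g,L_c,\beta,r\ge0$, $\ell>0$ and $\gamma\in(0,1)$, with the following properties.

(A) For every finite convex combination $\bar z=\sum\lambda_az_a$ of points of $\mathcal D$, with variance $v=\sum\lambda_a|z_a-\bar z|^2$,
$$\Big|f(\bar z)-\sum\lambda_af(z_a)\Big|\le L_fv,\quad g(\bar z)\le\sum\lambda_ag(z_a)+L_gv,\quad c(\bar z)\le\sum\lambda_ac(z_a)+L_cv. \tag{5}$$

(B) There are gains $K(\bar z)$ and a convex function $b$ on $\mathcal D$ with $0\le b\le\beta c$ such that, for $\bar z\in\mathcal D$ and $|e|\le r$, the pair $z=\bar z+(e,K(\bar z)e)$ lies in $\mathcal Z$ and
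$$|f(z)-f(\bar z)|\le\gamma\exp(b(\bar z))|e|,\quad g(z)\le g(\bar z)+\ell|e|,\quad c(z)\le c(\bar z)+\ell|e|. \tag{6}$$

Part (B) holds trivially with $r=\beta=0$. For $r>0$ it allows errors to grow wherever the stage cost is large, so it does not require one-step contraction away from the equilibrium.

**Proposition 1.**

1. The problems of [1], in the coordinates of Section III-B, satisfy Assumption 2 with $B=\infty$, $g\equiv-1$ and $L_f=L_g=L_c=\beta=r=0$.
2. Assumption 1 implies Assumption 2 with $r>0$, for every finite $B$.

*Proof.* For 1), take $\mathcal D=\mathcal Z$. Then (5) follows from linearity of $f$ and convexity of $c$. For 2), see Appendix A. ∎

### B. Convex Safe Set

Fix a weight $\mu$, called the *anchor*. The *spread* of $\lambda$ about $\mu$ is
$$\mathcal V_\mu(\lambda)=\sum_a\lambda_a\sum_{k\ge0}|z_{a+k}-z(S^k\mu)|^2\in[0,\infty], \tag{7}$$
and we use the convention $0\cdot\infty=0$. The spread is linear in $\lambda$. Let $v(\lambda)=\sum_a\lambda_a|z_a-z(\lambda)|^2$. Since the mean minimizes the mean squared distance, and by separating the term $k=0$,
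$$\mathcal V_\lambda(\lambda)\le\mathcal V_\mu(\lambda),\qquad \mathcal V_\lambda(\lambda)=v(\lambda)+\mathcal V_{S\lambda}(S\lambda). \tag{8}$$

Define the error bound
$$E_\mu(x,\lambda)=\exp(\beta\,\mathcal C(\mu))\,\big(|x-x(\lambda)|+L_f\mathcal V_\mu(\lambda)\big) \tag{9}$$
and the safe set
$$\mathcal{CS}_\mu=\big\{(x,\lambda):\ \beta\,\mathcal C(\lambda)\le\beta\,\mathcal C(\mu),\quad E_\mu(x,\lambda)\le r,\quad \ell E_\mu(x,\lambda)+L_g\mathcal V_\mu(\lambda)\le\mathcal M(\lambda)\big\}. \tag{10}$$
This set is convex in $(x,\lambda)$, because its only nonlinear term is the norm in (9). It is invariant when the anchor is shifted along with the weight.

**Proposition 2.** Let Assumption 2 hold and let $(x,\lambda)\in\mathcal{CS}_\mu$. Then $(x,\lambda)\in\mathcal{CS}_\lambda$. Moreover, for
$$u=u(\lambda)+K(z(\lambda))\,(x-x(\lambda)), \tag{11}$$
the pair $z=(x,u)$ is admissible and $(f(z),S\lambda)\in\mathcal{CS}_{S\lambda}$.

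*Proof.* By (8) and the first inequality of (10), $E_\lambda(x,\lambda)\le E_\mu(x,\lambda)$. Together with (8), this proves the first claim.

Write $e=x-x(\lambda)$, $\omega=\exp(\beta\mathcal C(\lambda))$, $\mathcal V=\mathcal V_\lambda(\lambda)$, $E=E_\lambda(x,\lambda)$ and $v=v(\lambda)$. A superscript $+$ denotes the same quantity for $(f(z),S\lambda)$.

We have $z(\lambda)\in\mathcal D$ and $|e|\le E\le r$. Hence $z\in\mathcal Z$, and (5) and (6) give
$$g(z)\le\sum\lambda_ag(z_a)+L_gv+\ell|e|\le-\mathcal M(\lambda)+L_g\mathcal V+\ell E\le0.$$

Let $\bar c=\sum\lambda_ac(z_a)=\mathcal C(\lambda)-\mathcal C(S\lambda)$. Convexity of $b$ gives $b(z(\lambda))\le\beta\bar c$. Since $x(S\lambda)=\sum\lambda_af(z_a)$, it follows that
$$|e^+|\le\gamma\exp(\beta\bar c)|e|+L_fv.$$
Now use $\omega^+\exp(\beta\bar c)=\omega$, $1\le\omega^+\le\omega$ and $v+\mathcal V^+=\mathcal V$ to obtain
$$E^+\le\gamma\omega|e|+\omega L_f\mathcal V\le E-(1-\gamma)|e|. \tag{12}$$
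Finally, $\mathcal V^+\le\mathcal V$ and $\mathcal M(S\lambda)\ge\mathcal M(\lambda)$. So (10) holds for $(f(z),S\lambda)$ with anchor $S\lambda$. ∎

### C. Convex Terminal Cost

On $\mathcal{CS}_\mu$ we use the convex function
$$Q_\mu(x,\lambda)=\mathcal C(\lambda)+L_c\mathcal V_\mu(\lambda)+\frac{\ell}{1-\gamma}E_\mu(x,\lambda). \tag{13}$$

**Proposition 3.** In the setting of Proposition 2,
$$c(z)+Q_{S\lambda}(f(z),S\lambda)\le Q_\lambda(x,\lambda)\le Q_\mu(x,\lambda).$$

*Proof.* By (5) and (6), $c(z)\le\bar c+L_cv+\ell|e|$. In one step, the first term of (13) decreases by $\bar c$. The second decreases by $L_cv$, by (8). The third decreases by at least $\ell|e|$, by (12). This gives the left inequality. The right one follows from (8) and $E_\lambda\le E_\mu$. ∎

**Remark 1.** With the constants of Proposition 1, part 1, the anchor plays no role. The set (10) becomes $\{x=x(\lambda)\}$ and the cost (13) becomes $\mathcal C(\lambda)$. These are the convex hull and the cost (4) of [1].

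**Remark 2.** Every stored state is retained, since $(x_a,\mathbf 1_a)\in\mathcal{CS}_{\mathbf 1_a}$ with terminal cost $\mathcal C_a$. If $r>0$ and $B<\infty$, then (10) also gives a constant $\kappa>0$, independent of the data, such that $(x(\lambda),\lambda)\in\mathcal{CS}_\lambda$ whenever
$$\mathcal V_\lambda(\lambda)\le\kappa\min\{1,\mathcal M(\lambda)\}.$$
Trajectories may therefore be averaged over distances of the order of the square root of their margin. If the margin is zero and $L_f$ or $L_g$ is positive, distinct trajectories cannot be averaged. The constraint $z\in\mathcal Z$ needs no margin.

**Remark 3.** Under Assumption 1 the numbers $\Delta_{aa'}=\sum_k|z_{a+k}-z_{a'+k}|^2$ are finite and can be computed between iterations. Then $\mathcal V_\mu(\lambda)=\lambda^\top\Delta\mu-\frac12\mu^\top\Delta\mu$, so no tail has to be simulated online.

### D. LMPC Feedback Policy

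Fix a horizon $N\ge1$. At time $t$, with anchor $\mu_t$, the controller considers
$$\begin{aligned}
\min_{u_{0|t},\dots,u_{N-1|t},\,\lambda}\quad&\sum_{k=0}^{N-1}c(z_{k|t})+Q_{\mu_t}(x_{N|t},\lambda)\\
\text{s.t.}\quad&x_{k+1|t}=f(z_{k|t}),\quad z_{k|t}\text{ admissible},\quad 0\le k<N,\\
&x_{0|t}=x_t,\qquad (x_{N|t},\lambda)\in\mathcal{CS}_{\mu_t}.
\end{aligned} \tag{14}$$
As in [1], this is a continuous nonlinear program with a convex terminal set and cost. A feasible solution is understood to have a finite objective.

The controller starts from any anchor and any feasible solution. Let $\lambda_t$ and $W_t$ be the weight and the objective of its solution at time $t$. It applies $u_t=u_{0|t}$ and sets $\mu_{t+1}=S\lambda_t$.

The *shifted candidate* consists of the inputs $u_{1|t},\dots,u_{N-1|t}$, the input (11) evaluated at $(x_{N|t},\lambda_t)$, and the weight $S\lambda_t$. At time $t+1$ the controller takes any feasible solution that is no worse than this candidate. A global minimizer is allowed but not required.

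We measure what has been learned by
$$Q(x)=\inf\{Q_\mu(x,\lambda):(x,\lambda)\in\mathcal{CS}_\mu\},\qquad J_N(x)=\inf_\mu\ \{\text{value of (14) at }x\text{ with anchor }\mu\}, \tag{15}$$
where the first infimum is over $\lambda$ and $\mu$, and $\inf\emptyset=\infty$. Neither function increases when data are added. Applying Propositions 2 and 3 repeatedly gives
$$J_N(x)\le Q(x),\qquad J_N(x)\le c(x,u)+Q(f(x,u))\quad\text{for admissible }(x,u). \tag{16}$$

## V. Properties of the Proposed Strategy

### A. Recursive Feasibility

**Theorem 1.** Let Assumption 2 hold. If (14) is feasible at $t=0$, then it is feasible at all times, and the closed-loop trajectory is feasible.

*Proof.* Suppose that the solution at time $t$ is feasible. Then the applied pair is admissible and $x_{t+1}=x_{1|t}$. By Proposition 2, the last pair of the shifted candidate is admissible and its terminal point lies in $\mathcal{CS}_{\mu_{t+1}}$. By Proposition 3 its objective is finite. The claim follows by induction. ∎

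### B. Convergence

**Theorem 2.** Under the hypotheses of Theorem 1, $\sum_{t\ge0}c(z_t)\le W_0$ and $x_t\to0$.

*Proof.* By Proposition 3, the shifted candidate has objective at most $W_t-c(z_t)$. Hence $0\le W_{t+1}\le W_t-c(z_t)$, and summing gives the bound. In particular $c(z_t)\to0$, which forces $x_t\to0$. ∎

### C. Performance Improvement

Suppose that every iteration starts at $x_S$, and let $J^j$ be the cost of iteration $j$.

**Theorem 3.** Let Assumption 2 hold, and let iteration $0$ be a stored trajectory from $x_S$. In every iteration $j\ge1$ the controller can be started with $W_0\le J^{j-1}$. For every such start, $J^j\le J^{j-1}$.

*Proof.* Take the first $N$ inputs of iteration $j-1$ and $\lambda=\mu_0=\mathbf 1_{(j-1,N)}$. The spread and the error bound vanish, so this solution is feasible with objective $J^{j-1}$. By Theorem 2, any start with $W_0\le J^{j-1}$ gives $J^j\le J^{j-1}\le B$. Iteration $j$ can therefore be stored, and the argument repeats. ∎

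By Proposition 1 and Remark 1, Theorems 1–3 contain the three guarantees of [1], in the coordinates of Section III-B, and extend them to all problems satisfying Assumption 1.

### D. Global Near-Optimality

A non-increasing cost may stall above the optimum, even for linear systems [6]. We now let the learner choose its initial states.

Let Assumption 1 hold. Fix a cost level $\bar J>0$ and a margin $\sigma\in(0,-g(0)]$, and put $B=\bar J+1$. While exploring, the controller uses the stage cost
$$\hat c(z)=c(z)+B\sum_i\max\{0,\,2(g_i(z)+\sigma)/\sigma\}^2. \tag{17}$$
This cost also satisfies Assumption 1. It equals $c$ where $g\le-\sigma$, and $\hat c(z)\le B$ implies $g(z)\le-\sigma/2$. We write $\hat Q$ and $\hat J_N$ for (15) computed with $\hat c$.

Take the constants of Appendix A so that they are valid for both $c$ and $\hat c$, with $L_f>0$. Then reduce $r>0$ until
$$(\ell+L_g/L_f)\,r\le\sigma/2. \tag{18}$$
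For data with margin at least $\sigma/2$, the last inequality of (10) now follows from $E_\mu\le r$.

To *probe* a trajectory $(\bar z_t)$ with radius $h$ means to run and store $2n$ trajectories. They start at $\bar x_0$ displaced by $\pm h$ along each coordinate axis, and they use the feedback
$$u_t=\bar u_t+K(\bar z_t)(x_t-\bar x_t). \tag{19}$$

**Exploration rule.** Choose $\theta,\delta_0>0$ and start with only the zero trajectory. For $\delta=\delta_0,\delta_0/2,\delta_0/4,\dots$, carry out the following *phase*.

1. Probe the zero trajectory with radius $\sqrt n\,\delta$.
2. While there is a state $x$ with $|x|\ge\delta$ and
$$\hat J_N(x)<\min\{\hat Q(x),\bar J\}-\delta|x|, \tag{20}$$
select any such $x$. Run the LMPC from $x$ with $W_0$ below the right side of (20). Store the resulting trajectory and probe it with radius $\theta\sqrt{\delta|x|}$.

The rule uses only the data and $N$-step predictions. Both LMPC runs and probes count as *runs*.

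**Theorem 4.** Let Assumption 1 hold, and fix $\bar J$, $\sigma$ and the constants as above. For all sufficiently small $\theta$ and $\delta_0$ there is a constant $C$, independent of $N\ge1$ and of the selections made, with the following properties.

1. Every run is feasible, has cost at most $B$ and converges to the origin.
2. For every $\varepsilon\in(0,1]$, once at least $C\varepsilon^{-n/2}$ runs have been stored,
$$J_N(x)\le Q(x)\le J^*_\sigma(x)+\varepsilon|x| \tag{21}$$
at every $x$ for which the right side is less than $\bar J$.

From such a state, the LMPC with the original cost $c$ has closed-loop cost at most $J^*_\sigma(x)+\varepsilon|x|$ plus its initial optimization error $W_0-J_N(x)$. If only the inputs are constrained, then $J^*_\sigma=J^*$.

The states in question satisfy $|x|\le\sqrt{\bar J/\alpha}$, so the bound is uniform.

We prove the theorem through three lemmas. In them, "cost" means cost under $\hat c$, and $V(x)$ is the infimal cost of a trajectory from $x$ with inputs in $\mathcal U$. By (17), $V\le J^*_\sigma$, and every such trajectory of cost at most $B$ is feasible with margin at least $\sigma/2$. Put $\tilde Q=\min\{\hat Q,\bar J\}$.

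The first lemma shows that probing yields a second-order upper model of the cost.

**Lemma 1.** There are $h_0>0$ and $M\ge1$ with the following property. To every trajectory from $\bar x_0$ with inputs in $\mathcal U$ and cost $J\le\bar J$, one can assign a slope $p\in\mathbb R^n$ with $|p|\le M\sqrt J$ such that:

- (a) For $|e|\le h_0$, the trajectory from $\bar x_0+e$ under (19) has inputs in $\mathcal U$ and cost at most $J+p^\top e+M|e|^2\le B$.
- (b) After probing with radius $h\le h_0$, we have $\hat Q(\bar x_0+e)\le J+p^\top e+Mh^2$ for $|e|\le h/\sqrt n$.
- (c) For the zero trajectory, the bound in (b) improves to $\hat Q(e)\le Mh|e|$.

*Proof.* See Appendix B. ∎

Let $R_0=\sqrt{\bar J/\alpha}$. From now on assume
$$\theta^2\le\frac1{8M},\qquad \sqrt n\,\delta_0\le h_0,\qquad \delta_0R_0\le h_0^2.$$
By (20) and Theorems 1 and 2, each LMPC run is feasible and has cost below $\bar J$, so it starts in $\{|x|\le R_0\}$. All probing radii are then at most $h_0$, and by Lemma 1(a) all probes have cost at most $B$. By induction over the runs, this proves part 1 of the theorem.

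Lemma 1(a) for the zero trajectory gives $V(x)\le M|x|^2$ for $|x|\le h_0$. With $M_1=\max\{M,\bar J/h_0^2,2\alpha\}$ we therefore have
$$\alpha|x|^2\le V(x)\le M_1|x|^2\qquad\text{whenever }V(x)<\bar J. \tag{22}$$

**Lemma 2.** There is a constant $H$ such that, when phase $\delta$ ends, $\tilde Q(x)\le V(x)+H\delta|x|$ for all $x$.

*Proof.* We may assume $V(x)<\bar J$. Trajectories of cost at most $B$ lie in the compact set $\{z\in\mathcal Z:\alpha|z|^2\le B\}$. A diagonal argument and Fatou's lemma therefore give a trajectory $(z_t)$ that attains $V(x)$. It is feasible, and its tails are optimal. By (22),
$$V(x_{t+1})=V(x_t)-\hat c(z_t)\le(1-\alpha/M_1)V(x_t).$$
Using (22) again gives $\sum_t|x_t|\le H_1|x|$, with $H_1$ depending only on $\alpha$ and $M_1$.

Let $T$ be the first time with $|x_T|<\delta$. For $t<T$, condition (20) fails at $x_t$, so (16) gives
$$\tilde Q(x_t)\le\hat c(z_t)+\hat Q(x_{t+1})+\delta|x_t|.$$
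The left side is at most $\bar J$, so $\hat Q$ may be replaced by $\tilde Q$ on the right. Step 1 of the phase and Lemma 1(c) give $\tilde Q(x_T)\le M\sqrt n\,\delta|x_T|$. Summing proves the claim with $H=M\sqrt n\,H_1$. ∎

It remains to bound the length of a phase. The value function may have kinks, so runs from nearby states can have very different slopes. We therefore count pairs of states and slopes.

**Lemma 3.** Phase $\delta$ selects $O(\delta^{-n/2})$ states. In particular, it ends.

*Proof.* Enlarge $H$ so that $2H\delta_0^2\ge\bar J$. Throughout phase $\delta$,
$$\tilde Q(x)\le V(x)+2H\delta|x|\qquad\text{for }|x|\ge\delta.$$
In the first phase this holds by the choice of $H$. In later phases it is Lemma 2 for the preceding phase. Implied constants below do not depend on $\delta$, $s$, $N$ or the selections.

Fix $s\in\{\delta,2\delta,4\delta,\dots\}$ with $s\le R_0$, and put $d=\delta s\le s^2$. Let $x^i$ be the selected states with $s\le|x^i|<2s$, in order of selection. Let $J^i$ and $p^i$ be the costs and slopes of their LMPC runs. By (20) and Theorem 2,
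$$V(x^i)\le J^i\le V(x^i)+4Hd.$$
By (22), $J^i=O(s^2)$, and hence $|p^i|=O(s)$.

With $M_2=M+\bar J/h_0^2+M\sqrt{\bar J}/h_0$ we have, for all $i$ and $k$,
$$J^i\le J^k+(p^k)^\top(x^i-x^k)+M_2|x^i-x^k|^2+4Hd. \tag{23}$$
If $|x^i-x^k|\le h_0$, this follows by bounding $V(x^i)$ with Lemma 1(a) for run $k$. Otherwise the right side is at least $\bar J$.

*Grouping.* Put $\xi^i=(2M_2+1)x^i-p^i$. Adding (23) to the same inequality with $i$ and $k$ exchanged gives
$$(\xi^i-\xi^k)^\top(x^i-x^k)\ge|x^i-x^k|^2-8Hd.$$
So $|\xi^i-\xi^k|\le\sqrt d$ implies $|x^i-x^k|=O(\sqrt d)$, and then also $|p^i-p^k|=O(\sqrt d)$.

The points $\xi^i$ lie in a ball of radius $O(s)$ in $\mathbb R^n$. Partition this ball into $O((s/\sqrt d)^n)=O((s/\delta)^{n/2})$ cells of diameter at most $\sqrt d$. The pairs $(x^i,p^i)$ belonging to one cell form a set of diameter $O(\sqrt d)$. Split it into $O(1)$ groups of diameter at most $\theta\sqrt{d/n}$.

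*Size of a group.* Let $k<i$ belong to one group. Run $k$ was probed with a radius $h$ satisfying $\theta^2d\le h^2\le2\theta^2d$. Thus $|x^i-x^k|\le h/\sqrt n$ and $Mh^2\le d/4$. At the moment when $x^i$ is selected, (20) and Lemma 1(b) give
$$J^i\le\hat Q(x^i)-d\le J^k+(p^k)^\top(x^i-x^k)-\tfrac34d.$$
Let $i_0$ be the first member of the group, and put $\phi_i=J^i-(p^{i_0})^\top x^i$. Since $|p^k-p^{i_0}|\,|x^i-x^k|\le d/8$, we obtain $\phi_i\le\phi_k-d/2$.

On the other hand, (23) for the pair $(i_0,i)$ gives $\phi_{i_0}-\phi_i\le(1+M_2+4H)d$. A group therefore has at most $1+2(1+M_2+4H)$ members.

Hence $O((s/\delta)^{n/2})$ states are selected for each $s$. Summing this geometric series over $s\le R_0$ proves the lemma. ∎

*Proof of Theorem 4.* Part 1 was shown above. Each selection uses $2n+1$ runs, and each phase uses $2n$ more. By Lemma 3, all phases up to and including $\delta$ use $O(\delta^{-n/2})$ runs together.

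The first phase with $H\delta\le\varepsilon$ has $\delta\ge\min\{\delta_0,\varepsilon/(2H)\}$, so it ends within $O(\varepsilon^{-n/2})$ runs. From then on, Lemma 2 gives $\hat Q(x)\le J^*_\sigma(x)+\varepsilon|x|$ whenever the right side is below $\bar J$.

By Propositions 2 and 3, the infimum defining $\hat Q$ may be restricted to $\mu=\lambda$. For $\mu=\lambda$, replacing $\hat c$ by the smaller cost $c$ preserves (10) and does not increase (13). Thus $Q\le\hat Q$, and (21) follows with (16). The closed-loop bound follows from Theorem 2. ∎

**Remark 4.** Theorem 4 counts runs and stored trajectories, not arithmetic. Deciding whether some state satisfies (20), and choosing a nearly optimal initial anchor and solution, are global optimization problems. The constant $C$ depends on the problem, including $n$, $\bar J$ and $\sigma$, and may be very large.

**Remark 5.** A trajectory of finite cost tends to $z=0$, where $g<0$. If it satisfies $g<0$ at all times, it therefore has a positive margin. Hence, as $\sigma\downarrow0$, $J^*_\sigma$ decreases to the infimum over all such trajectories. We do not claim a rate that is uniform in $\sigma$.

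### E. Optimality of the Exponent

**Theorem 5.** Consider $x_{t+1}=x_t+u_t$ in $\mathbb R^n$ with $c=|x|^2+|u|^2$, no constraints and a finite ceiling $B$. Suppose that $j$ trajectories are stored and that one of the following holds.

1. With any fixed constants satisfying Assumption 2, $Q(x)\le J^*(x)+\varepsilon$ for all $|x|\le1$.
2. With the convex hull and the terminal cost (4), and with a fixed horizon $N$, every $|x|\le1$ admits a closed loop that starts from a minimizer of (14) and has cost at most $J^*(x)+\varepsilon$.

Then $j\ge c_0\varepsilon^{-n/2}$ for all small $\varepsilon$, where $c_0>0$ does not depend on $\varepsilon$ or on the data.

*Proof.* Let $P=(1+\sqrt5)/2$ and $q=1/(1+P)$. Completing the square shows that every trajectory of finite cost has cost
$$P|x_0|^2+(1+P)\sum_{t\ge0}|x_{t+1}-qx_t|^2. \tag{24}$$
Thus $J^*(x)=P|x|^2$.

We show that, for some fixed $\rho>0$, every point of the ball of radius $\rho$ is within $O(\sqrt\varepsilon)$ of a stored state. Comparing volumes then gives $\Omega(\varepsilon^{-n/2})$ stored states of norm at least $\rho/2$. Each trajectory contains at most $4B/\rho^2$ such states, and the theorem follows.

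*Case 1.* Let $e=x-x(\lambda)$. Since $\mathcal C_a\ge P|x_a|^2$,
$$Q_\mu(x,\lambda)\ge P\sum\lambda_a|x_a|^2+\ell|e|\ge P|x|^2+P\sum\lambda_a|x_a-x|^2+(\ell-2P|x|)|e|.$$
For $|x|\le\rho=\min\{1,\ell/(2P)\}$, some stored state therefore lies within $\sqrt{2\varepsilon/P}$ of $x$.

*Case 2.* Let $x_0=x,x_1,\dots,x_N=x(\lambda)$ be the minimizing prediction. By (24), $|x_1-qx|\le\sqrt\varepsilon$. Stationarity gives $x_{k+1}=3x_k-x_{k-1}$ for $1\le k<N$. Since $q^2=3q-1$, we get $x_k=q^kx+O(\sqrt\varepsilon)$ for $k\le N$. Put $y=q^Nx$ and $\pi=2(x_{N-1}-x_N)$. For a constant $D$ depending only on $N$,
$$|x_N-y|\le D\sqrt\varepsilon,\qquad|\pi/(2P)-y|\le D\sqrt\varepsilon.$$

Optimality in $\lambda$ implies that every index $a$ in the support of $\lambda$ minimizes $\mathcal C_a-\pi^\top x_a$. Fix such an $a$. Let primes refer to a second initial state $x'$ in the unit ball. Adding the two minimality conditions gives
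$$(\pi'-\pi)^\top(x_a-x_N')\le0. \tag{25}$$

Let $|x|\le1/2$ and $\tau=4D\sqrt\varepsilon$, and suppose that $|x_a-y|\ge2\tau$. Let $w$ be the unit vector along $x_a-y$, and take $x'=x+q^{-N}\tau w$, which lies in the unit ball for small $\varepsilon$. Then $(\pi'-\pi)/(2P)$ is within $\tau/2$ of $\tau w$. Also $x_a-x_N'$ is within $\tau/4$ of $(|x_a-y|-\tau)w$. Both vectors are nonzero and make an angle of at most $30^\circ$ with $w$, which contradicts (25).

Hence $|x_a-y|<2\tau$, and the claim holds with $\rho=q^N/2$. ∎

## VI. Examples

### A. Failure of the Uncorrected Convex Hull

Let $h>0$ be small and put $s=3\sin^2(\pi h/2)$. Consider
$$x_{t+1}=3\sin^2(\pi x_t/2)+u_t,\qquad g=|x|-2,\qquad|u|\le1-s/2.$$
This system is flat with output $x$ and has box constraints, but its flat map is not monotone.

From both states $1\pm h$, the smallest input leads to $2-s/2$, and the origin is reached in one more step. From their midpoint $x=1$, every allowed input gives a successor of at least $2+s/2$. The convex hull of these two feasible trajectories is therefore unsafe.

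With equal weights the spread is $h^2$, and the margin is $s/2\sim3\pi^2h^2/8$. For $c=x^2+u^2$, Assumption 1 holds, and the constants of Assumption 2 can be taken independent of small $h$. So the margin in Remark 2 cannot be replaced by any smaller power of it.

### B. A Flat System among Obstacles

Take a problem from [1] whose flat output $y$ is a position. Add spherical obstacles away from the target, so that $g=\max_i(\rho_i^2-|y-o_i|^2)$. These constraints are nonconvex, and the results of [1] and [4] do not cover them.

The function $g+|y|^2$ is convex, so Assumption 2 holds with $L_g=1$ and $L_f=L_c=\beta=r=0$. The terminal cost remains $\mathcal C(\lambda)$. The terminal constraint is that of [1] with one additional linear inequality,
$$x_{N|t}=x(\lambda),\qquad\mathcal V_{\mu_t}(\lambda)\le\mathcal M(\lambda).$$
Theorems 1–3 apply for any finite number of obstacles.

## VII. Conclusion

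Under curvature and tracking bounds, a variance correction gives LMPC convex terminal components without flatness, monotonicity, box constraints or a convex cost. For the smooth problems of Assumption 1, exploration from chosen initial states certifies global $\varepsilon$-optimality, relative to a fixed constraint margin, with $O(\varepsilon^{-n/2})$ safe runs. Convex-hull LMPC needs this order already in the linear-quadratic case. Whether the same rate holds with active state constraints and no margin is not settled here.

## Appendix

### A. Proof of Proposition 1, Part 2

Take the compact convex set $\mathcal D=\{z\in\mathcal Z:\alpha|z|^2\le B\}$. Expand $f$, $c$ and each $g_i$ to first order at $\bar z$, evaluate at $z_a$ and average. The linear terms cancel, and the averaged remainders are at most a constant times $v$. Taking the maximum over $i$ gives the inequality for $g$. This proves (5).

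Choose $\gamma$ with $\|f_x(0)+f_u(0)K_0\|<\gamma<1$. By continuity there are $\rho,r>0$ with two properties for all $|\bar z|\le\rho$ and $|e|\le r$. First, $\bar u+K_0e\in\mathcal U$. Second, the Jacobian of $e\mapsto f(\bar z+(e,K_0e))$ has norm at most $\gamma$.

Set $K(\bar z)=K_0$ for $|\bar z|\le\rho$ and $K(\bar z)=0$ otherwise. For $\bar z\in\mathcal D$ and $|e|\le r$, all pairs $\bar z+(e,K(\bar z)e)$ then lie in $\mathcal Z$ and in a fixed ball. Let $\Gamma\ge1$ bound $\|f_x\|$ on that ball, and put
$$b(z)=\frac{|z|^2}{\rho^2}\log\frac\Gamma\gamma,\qquad\beta=\frac1{\alpha\rho^2}\log\frac\Gamma\gamma.$$
Then $b$ is convex, $0\le b\le\beta c$, and $\gamma\exp(b(\bar z))\ge\Gamma$ for $|\bar z|>\rho$. In both cases the Jacobian of $e\mapsto f(\bar z+(e,K(\bar z)e))$ has norm at most $\gamma\exp(b(\bar z))$ for $|e|\le r$. This gives the first inequality of (6). The other two follow from Lipschitz continuity on the ball.

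The conclusions persist if $r$ is reduced or $L_f,L_g,L_c,\ell$ are increased. The choices of $\mathcal D,K,\gamma,\beta$ depend on the cost only through $\alpha$. So one set of constants can serve both $c$ and $\hat c$. ∎

### B. Proof of Lemma 1

Let $(\bar z_t)$ be the given trajectory, which lies in $\mathcal D$. Put $K_t=K(\bar z_t)$ and $\bar\omega=\exp(\beta B)$, and take $h_0\le r/\bar\omega$. Implied constants below do not depend on the trajectory, $t$, $e$, $h$ or $h_0$.

*(a)* Let $e_t=x_t-\bar x_t$ under (19), with $e_0=e$. Since $\sum_tb(\bar z_t)\le\beta B$, induction with (6) gives
$$|e_t|\le\gamma^t\exp\Big(\sum_{k<t}b(\bar z_k)\Big)|e|\le\bar\omega\gamma^t|e|\le r. \tag{26}$$
In particular, all inputs lie in $\mathcal U$.

Let $A_t=f_x(\bar z_t)+f_u(\bar z_t)K_t$ and $\Phi_t=A_{t-1}\cdots A_0$, with $\Phi_0=I$. The Jacobian bound of Appendix A gives $\|A_{t-1}\cdots A_k\|\le\bar\omega\gamma^{t-k}$. By Taylor expansion and (26), $e_{t+1}=A_te_t+O(\gamma^{2t}|e|^2)$. Therefore
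$$e_t=\Phi_te+O\Big(\sum_{k<t}\gamma^{t-1-k}\gamma^{2k}|e|^2\Big)=\Phi_te+O(\gamma^t|e|^2),$$
and
$$\hat c(z_t)=\hat c(\bar z_t)+\nabla\hat c(\bar z_t)^\top(\Phi_te,K_t\Phi_te)+O(\gamma^t|e|^2).$$

Define $p^\top e$ as the sum over $t$ of the linear terms. The origin minimizes $\hat c$, so $|\nabla\hat c(\bar z_t)|=O(|\bar z_t|)=O(\sqrt J)$. Hence the sum converges, $|p|=O(\sqrt J)$, and the total cost is $J+p^\top e+O(|e|^2)$. For small $h_0$ this is at most $B$.

*(b)* If $|e|\le h/\sqrt n$, then $\|e\|_1\le h$. So $\bar x_0+e=x(\lambda)$ for a weight $\lambda$ on the initial indices of the $2n$ probes. By (a), the averaged cost is at most $J+p^\top e+O(h^2)$. By (26),
$$\mathcal V_\lambda(\lambda)\le\sum_a\lambda_a\sum_{t\ge0}|z_{a+t}-\bar z_t|^2=O(h^2).$$
Thus $E_\lambda\le\bar\omega L_f\mathcal V_\lambda(\lambda)=O(h^2)$, which is at most $r$ for small $h_0$. The probes have margin at least $\sigma/2$, so (18) gives $(\bar x_0+e,\lambda)\in\mathcal{CS}_\lambda$. Substituting in (13) yields $\hat Q(\bar x_0+e)\le J+p^\top e+O(h^2)$.

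*(c)* Here $J=0$ and $p=0$. Represent $e$ by placing total weight $\|e\|_1/h$ on the probes and the rest on the zero trajectory. The averaged cost and the spread are then $O(h^2\|e\|_1/h)=O(h|e|)$. The argument of (b) gives $\hat Q(e)=O(h|e|)$.

Finally, choose $M\ge1$ above all the implied constants. Then reduce $h_0$ until $M\sqrt{\bar J}\,h_0+Mh_0^2\le1$, which gives the bound by $B=\bar J+1$ in (a). ∎
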